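# The Order of Stability-Constrained Frequency Response Estimates: A Finite-Sample Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the McMillan degree of the model produced by least-squares frequency response estimation with a Nevanlinna–Pick stability constraint and a Loewner nuclear norm penalty. Consider the number of eigenvalues of the constraint's kernel matrix that exceed the noise level. When the grid has sufficiently many more points than this, and the penalty is moderate or absent, we prove that the degree equals this number up to a bounded fluctuation. The fluctuation does not depend on the grid, the amount of data, or the order of the plant. On a uniform grid the degree is therefore logarithmic in the signal-to-noise ratio, with an explicit constant. While the constraint is active, a larger penalty lowers the degree at most logarithmically, and it can raise the degree quadratically.

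## I. Introduction

An identified model is judged by its order as well as its accuracy, since a controller designed from it usually inherits that order. Interpolation-based methods [2], [3] guarantee stability by requiring a Pick matrix to be positive semidefinite. The general bound on the order of the resulting model is the number of interpolation points (see also [4]). This says little when the frequency grid is dense.

Honarpisheh and Sznaier [1] combine this constraint with a quadratic loss and, to encourage low order, the nuclear norm of a Loewner matrix. They call the estimator Loewner Nuclear Norm Minimization (LNNM) and bound its error. They also note that a solution on the boundary of the feasible set has a unique admissible interpolant. That interpolant is a specific rational function, which leads to our question: *what is its degree, and is the degree set by the plant, the penalty, or the constraint?*

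The closest results we know concern mixture models. Polyanskiy and Wu [5] showed that the nonparametric maximum likelihood estimate of a Gaussian mixture, with sub-Gaussian mixing distribution, has a number of atoms at most logarithmic in the sample size. They call this self-regularization; see [6] for higher dimensions. The bound in [5] comes from counting zeros of a dual certificate and holds up to a constant factor. For least squares over Stieltjes functions, Grabovsky [7] observed that the interpolation body is so thin that noisy data typically fall outside it.

The classical link between Blaschke products and the singular values of sampling operators is due to Fisher and Micchelli [8], [9]; see also [10]. We use their ideas in Lemma 2 and in the last step of Theorem 2. To our knowledge, the degree of a Pick-constrained estimate from noisy data has not been determined before, even up to a constant factor.

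*Contributions:*

- We determine the rank of the optimal Pick matrix on every grid, up to an additive term that is independent of the data size for a moderate penalty (Theorem 1). For $M$ uniform frequencies and $N$ experiments, it is about $\ln(MNK^2/\sigma^2)/(2\ln\rho)$ on a dense grid. Here $(\rho,K)$ is the stability prior and $\sigma$ is the noise level.
- For every penalty weight, including a data-dependent one, we show that LNNM cannot improve substantially on averaging unless the constraint is active. The error then has a lower bound that grows by a factor $\rho$ for each state saved (Theorem 2).
- We show that the penalty can increase the order. For a static plant, the order grows as the square of the penalty weight until it is proportional to $M$ (Theorem 3).

Section II collects preliminaries and Section III defines the estimator. Section IV proves the order law, Section V studies the penalty, and Section VI concludes.

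## II. Preliminaries

### A. Notation

| Symbol | Meaning |
|---|---|
| $\mathbb F$ | Field of the model coefficients, $\mathbb R$ or $\mathbb C$ |
| $\rho>1,\ K>0$ | Prior radius of analyticity and prior gain bound |
| $a,\ \ell$ | $a=1/\rho$ and the memory length $\ell=1/(1-a)$ |
| $x$ | The scaled variable $z/\rho$ |
| $\int f$ | Mean of $f$ over the circle $\lvert x\rvert=1$ |
| $H^2$ | Hardy space of the disk $\lvert x\rvert<1$ |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_*$ | Euclidean norm and nuclear norm |
| $w^\circ$ | The vector $w\in\mathbb C^M$ minus the mean of its real parts |

As in [1], transfer functions are power series in $z$, so stable systems are analytic in the unit disk. Since $a\le e^{-1/\ell}$,

$$
(1+j)a^{j/2}\le 2\ell,\qquad \sum_{j\ge0}a^{j/2}\le2\ell,\qquad \sum_{j\ge J}(1+j)a^j\le4\ell^2e^{-J/(2\ell)}. \tag{1}
$$

### B. Loewner and Pick Matrices

Let $z_r=e^{\mathrm i\theta_r}$, $r=1,\dots,M$, be distinct points with $\theta_r\in[\delta_m,\pi-\delta_m]$, where $0<\delta_m<\pi/2$. Their spacing is arbitrary. The Loewner matrix of $w\in\mathbb C^M$ used in [1] is

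$$
\mathcal L(w)_{rl}=\frac{\bar w_r-w_l}{\bar z_r-z_l}.
$$

Its nuclear norm is equivalent to a Euclidean seminorm. The lower bound below is implicit in the Gram matrix estimates of [1].

**Lemma 1 (Proof in Appendix II).** *For every $w\in\mathbb C^M$,*

$$
\sqrt{M/2}\,\|w^\circ\|\le\|\mathcal L(w)\|_*\le\frac{\sqrt M}{\sin\delta_m}\|w^\circ\| .
$$

We treat two versions of the stability constraint together.

- For $\mathbb F=\mathbb C$, the *nodes* are the $M'=M$ points $z_r/\rho$. This gives the constraint as written in [1].
- For $\mathbb F=\mathbb R$, the nodes also include the conjugate points, so $M'=2M$. Vectors in $\mathbb C^M$ are extended to them by conjugation. This version enforces real coefficients.

Denote the nodes by $x_1,\dots,x_{M'}$ and set

$$
Q_{ik}=\frac1{1-x_i\bar x_k},\qquad P(w)=Q-K^{-2}\operatorname{diag}(w)\,Q\operatorname{diag}(w)^*.
$$

By Pick's theorem (Appendix I), $\mathcal W=\{w:P(w)\succeq0\}$ consists of the samples of *admissible* functions: those analytic in $|z|<\rho$, bounded by $K$, and with coefficients in $\mathbb F$.

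### C. The Sampling Operator

For functions on the nodes, define $\langle f,g\rangle=(M/M')\sum_if(x_i)\overline{g(x_i)}$. This makes $\mathbb C^M$ a Hilbert space $\mathcal X$ of dimension $M'$ over $\mathbb F$, with its usual Euclidean norm. Let $\lambda_1\ge\dots\ge\lambda_{M'}>0$ be the eigenvalues of $(M/M')Q$, and put $s_k=\sqrt{\lambda_k}$.

**Lemma 2 (Proof in Appendix II).** *There are an orthonormal basis $(e_k)$ of $\mathcal X$ and orthonormal functions $\phi_k\in H^2$, analytic on the closed disk and with coefficients in $\mathbb F$, such that $\phi_k=s_ke_k$ on the nodes and*

$$
\langle f,e_k\rangle=s_k\int f\bar\phi_k\qquad(f\in H^2). \tag{2}
$$

*They satisfy:*

1. *$s_{k+j}\le a^js_k$;*
2. *$(2\ell)^{-1}\le|\phi_k|^2\le2\ell$ on the unit circle;*
3. *$\phi_k$ has exactly $k-1$ zeros in the disk.*

## III. The Estimator and Its Order

### A. Identification Algorithm

A plant $G_0$ with real coefficients has samples $w_0=(G_0(z_r))_r$. Experiment $l=1,\dots,N$ returns $\tilde w_l=w_0+(v_{rl})_r$. We write the average of these vectors as $y=w_0+v$. For $\tau\ge0$, the LNNM estimate is

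$$
\hat w=\operatorname*{arg\,min}_{w\in\mathcal W}\ \frac\tau M\|\mathcal L(w)\|_*+\frac12\sum_{l=1}^N\|w-\tilde w_l\|^2 . \tag{3}
$$

### B. Problem Statement

*Goal:* Determine $\hat d=\operatorname{rank}P(\hat w)$.

We call the constraint *active* if $\hat d<M'$. In that case $\hat w$ has exactly one admissible interpolant, $\hat G(z)=KB(z/\rho)$, where $B$ is a Blaschke product of degree $\hat d$. Thus $\hat d$ is the McMillan degree of the identified model. If $\mathbb F=\mathbb R$ and $\hat d\le M$, it is also the rank of $\mathcal L(\hat w)$ [11].

If $\hat d=M'$, then $\hat w$ is interior to $\mathcal W$ and does not determine a model. This can happen, for example when $M$ and $\tau$ are fixed, $w_0$ is interior, and $N\to\infty$. Part of the problem is therefore to decide when the constraint is active.

## IV. Order Analysis

The following assumptions hold from here on.

**Assumption 1.** $G_0$ is analytic in $|z|<\rho$, continuous on the closed disk, and satisfies $\gamma:=\max_{|z|=\rho}|G_0(z)|/K<1$. Its order may be finite or infinite.

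**Assumption 2.** The $v_{rl}$ are independent, have mean zero, and satisfy $|v_{rl}|\le\bar\eta$. For some $\sigma>0$ with $\sigma^2\le MNK^2$, we have $\mathbb E[\Re(\omega v_{rl})]^2\ge\sigma^2$ whenever $|\omega|=1$.

Assumption 2 is the noise model of [1] together with a lower bound on the variance. Gaussian noise can be used instead (Appendix I).

The letters $C,c$ denote positive constants that depend only on $\bar\eta/\sigma$ and may change between occurrences. In hypotheses, $C$ is sufficiently large and $c$ sufficiently small. For $0<\delta<1$, define

$$
\epsilon=\frac\sigma{\sqrt N},\qquad t=\frac\tau{\sigma\sqrt{MN}},\qquad b=\frac t{\sin\delta_m},
$$

$$
L_\delta=\ln\frac e\delta,\qquad\Theta=\frac{e\ell L_\delta}{1-\gamma},\qquad\Theta_b=(1+b)\Theta,\qquad\Delta=\ell\ln^2\Theta+L_\delta .
$$

The central quantity is the number of eigenvalues above the noise level,

$$
n_*=\#\{k:\ K^2\lambda_k\ge\epsilon^2\}. \tag{4}
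$$

Sampling the constant function shows $\lambda_1\ge M$, so $n_*\ge1$. Let $\Pi$ be the orthogonal projection onto the span of $e_1,\dots,e_{n_*}$, and let $\Pi^\perp=I-\Pi$.

**Theorem 1.** *With probability at least $1-\delta$, simultaneously for all $\tau\ge0$,*

$$
n_*-C\ell\ln\Theta_b\ \le\ \hat d\ \le\ n_*+C(\Delta+b^2), \tag{5}
$$

$$
\|\hat w-w_0-\Pi v\|\le\epsilon\,\Theta_b^{\,C}. \tag{6}
$$

*In particular, the constraint is active whenever the right side of (5) is less than $M'$.*

For $b\le1$, which includes $\tau=0$, the theorem gives $|\hat d-n_*|\le C\Delta$. The window $\Delta$ does not depend on $M$, $N$, or the grid. The count $n_*$ does not involve the plant and can be computed before any experiment is run.

**Corollary 1.** *Let $\mathbb F=\mathbb R$, $\theta_r=(2r-1)\pi/(2M)$, and $b\le1$. With probability at least $1-\delta$,*

$$
\left|\hat d-\min\left\{2M,\ \frac{\ln(MNK^2/\sigma^2)}{2\ln\rho}\right\}\right|\le C\Delta .
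$$

*Proof.* The nodes are equally spaced, so $\lambda_k=Ma^{2(k-1)}/(1-a^{4M})$ by (16) in Appendix II. Insert this in (4), and use $1-a^{4M}\ge1/\ell$ and $1/\ln\rho\le\ell$. ∎

*Remark 1.* The dependence of the window on $\ell$ is optimal up to logarithms. Indeed, Assumption 2 remains true when $\sigma$ is halved, and on a dense uniform grid this moves $n_*$ by about $\ln2/\ln\rho$.

*Remark 2.* On any grid, $\lambda_1\le\sum_k\lambda_k\le M\ell$. Lemma 2 then gives $n_*\le1+\ln(\ell MNK^2/\sigma^2)/(2\ln\rho)$. For bounded $b$ and fixed $\rho,K,\sigma,\gamma,\delta$, the order is therefore $O(\ln MN)$. By (6), the Euclidean error is $O(\epsilon\sqrt{\ln MN})$, whereas that of averaging is of order $\epsilon\sqrt M$.

The proof of Theorem 1 has three steps.

- Section IV-A shows that the estimate retains the first $n_*$ modes of the noise.
- Section IV-B obtains the lower bound from a winding number. The same argument confines the denominator of $\hat G$ to a small family.
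- Sections IV-C and IV-D show that a model of much higher degree would make the noise nearly orthogonal to a large subspace. A union bound over the family excludes this.

In all proofs we measure responses in units of $\epsilon$, so that $\epsilon=1$ and $K$ stands for $K/\epsilon$. We regard transfer functions as functions of $x$, and write $n=n_*$, $d=\hat d$, and $u=\hat w-w_0$. The noise enters only through the next lemma.

**Lemma 3 (Proof in Appendix II).**

1. *For fixed $f_0,f_1,\dots\in\mathcal X$ of norm at most one, with probability at least $1-\delta/10$ we have $|\langle v,f_j\rangle|\le C\sqrt{L_\delta}\,(1+j)$ for all $j$.*
2. *For a fixed real subspace $E\subset\mathcal X$ of dimension $m\ge1$, with probability at least $1-Ce^{-cm}$ some unit vector $f\in E$ satisfies $\Re\langle v,f\rangle\ge\sqrt m/2$.*
3. *For a fixed real subspace $E$ of dimension at most $4m$ and fixed linear contractions $A_0,A_1,\dots$ of $\mathcal X$, with probability at least $1-Ce^{-cm}$ we have $|\langle v,A_jf\rangle|\le C\sqrt m\,(1+j)\|f\|$ for all $f\in E$ and all $j$.*

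### A. The Estimate as a Spectral Cutoff

In the present units, (3) minimizes $\frac12\|w-y\|^2+\Omega(w)$, where $\Omega(w)=tM^{-1/2}\|\mathcal L(w)\|_*$. By Lemma 1,

$$
\frac t{\sqrt2}\|w^\circ\|\le\Omega(w)\le b\|w^\circ\|. \tag{7}
$$

Optimality gives a subgradient $p\in\partial\Omega(\hat w)$, necessarily with $\|p\|\le b$, such that

$$
g:=v-p-u\quad\text{satisfies}\quad\Re\langle g,w-\hat w\rangle\le0\quad\text{for all }w\in\mathcal W. \tag{8}
$$

If the constraint is inactive, then $g=0$.

Write $v_k=\langle v,e_k\rangle$, and likewise $u_k$, $g_k$, $p_k$. By Lemma 3(1), with probability at least $1-\delta/2$,

$$
|v_k|\le C\sqrt{L_\delta}\,(1+|k-n|),\qquad|\langle z^j\Pi v,e_n\rangle|\le C\sqrt{L_\delta}\,(1+j) \tag{9}
$$

for all $k$ and all $j\ge0$. This event does not depend on $\tau$.

**Lemma 4.** *On the event (9), $\|\Pi^\perp u\|\le2$ and $\|u-\Pi v\|\le\Theta_b^C$.*

*Proof.* The vector $u$ consists of samples of an analytic function bounded by $2K$. By (2), Bessel's inequality, and Lemma 2(1),

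$$
\|\Pi^\perp u\|\le2,\qquad|u_k|\le2Ks_k\le2a^{k-n-1}\quad(k>n).
$$

Let $\Lambda=\max_{w\in\mathcal W}\Re\langle g,w\rangle$. By (8), the maximum is attained at $\hat w$. Since $w_0\in\gamma\mathcal W$,

$$
(1-\gamma)\Lambda\le\Re\langle g,u\rangle=\sum_k\Re(g_k\bar u_k). \tag{10}
$$

For every unimodular $\omega\in\mathbb F$, the function $\omega K\phi_k/\sqrt{2\ell}$ is admissible. Hence $Ks_k|g_k|\le\sqrt{2\ell}\,\Lambda$. As $Ks_n\ge1$, Lemma 2(1) gives

$$
|g_k|\le\sqrt{2\ell}\,\Lambda\,a^{n-k}\qquad(k\le n). \tag{11}
$$

Put $V=C\sqrt{L_\delta}+b$, so that $|g_k+u_k|=|v_k-p_k|\le V(1+|k-n|)$. Each term $\Re(g_k\bar u_k)$ is at most each of

$$
|g_k+u_k|\,|g_k|,\qquad|g_k+u_k|^2,\qquad|g_k+u_k|\,|u_k|.
$$

Use these bounds for $k\le n-J$, for $n-J<k\le n$, and for $k>n$, respectively. By (1) and (10),

$$
(1-\gamma)\Lambda\le4\sqrt{2\ell}\,\ell^2Ve^{-J/(2\ell)}\Lambda+V^2J^3+16\ell^2V .
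$$

For $J=\lceil C\ell\ln\Theta_b\rceil$, the first term on the right is at most half the left side. Thus $\Lambda\le\Theta_b^C$, and (11) gives $\|\Pi g\|\le\Theta_b^C$. Finally, $u-\Pi v=\Pi^\perp u-\Pi g-\Pi p$. ∎

### B. Bounding the Order from Below

Suppose that the constraint is active. Let $\beta_1,\dots,\beta_d$ be the zeros of $B$ and write

$$
B=\omega\frac{q^\#}q,\qquad q(x)=\prod_{i=1}^d(1-\bar\beta_ix),\qquad q^\#(x)=x^d\,\overline{q(1/\bar x)} .
$$

Here $|\omega|=1$, and both $\omega$ and the coefficients of $q$ lie in $\mathbb F$.

Let $f$ be continuous and nonzero on the circle, with winding number $k$. For $j\ge1$, let $c_j(f)$ be the $j$th Fourier coefficient of a continuous logarithm of $x^{-k}f$. These cepstral coefficients add under products. Since $x^{-d}B=\omega\bar q/q$ on the circle,

$$
\log q=\sum_{j\ge1}c_j(q)x^j,\qquad c_j(B)=-c_j(q)=\frac1j\sum_{i=1}^d\bar\beta_i^{\,j}. \tag{12}
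$$

In particular, the coefficients $c_j$ of any finite Blaschke product are bounded in modulus by its degree.

**Lemma 5.** *On the event (9), if the constraint is active, then $d\ge n-C\ell\ln\Theta_b$ and*

$$
|c_j(q)-c_j(\bar\phi_n)|\le d-n+C\ell\ln\Theta_b\qquad\text{for all }j\ge1. \tag{13}
$$

*Proof.* On the circle, let

$$
\psi=K^{-1}(\hat G-G_0)\bar\phi_n=B\,(1-G_0\bar B/K)\,\bar\phi_n .
$$

By Assumption 1 and Lemma 2, $\Theta^{-1}\le|\psi|\le2\Theta$, and $\psi$ has winding number $d-n+1$. By (2), (9), and Lemma 4, its Fourier coefficients satisfy

$$
|\psi_{-j}|=\frac{a^j|\langle z^ju,e_n\rangle|}{Ks_n}\le\Theta_b^C(1+j)a^j\qquad(j\ge0).
$$

By (1), we can choose $J=\lceil C\ell\ln\Theta_b\rceil$ so that $\sum_{j>J}|\psi_{-j}|\le1/(2\Theta)$. Then

$$
H:=x^J\Big(\psi-\sum_{j>J}\psi_{-j}x^{-j}\Big)=x^J\psi\,(1+\nu),\qquad|\nu|\le\tfrac12 .
$$

The function $H$ is continuous and has no Fourier coefficients of negative index, so it extends analytically into the disk. By the argument principle it has $d-n+1+J$ zeros there. This number is nonnegative, which proves the first claim.

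Factor $H=B_1e^h$, where $B_1$ is a Blaschke product of degree $d-n+1+J$ and $h$ is analytic in the disk and continuous on its closure. On the circle, $|\Re h|=\big|\ln|H|\big|\le C\ln\Theta$. For $j\ge1$, the $j$th Fourier coefficient of $h$ is twice that of $\Re h$. Therefore

$$
|c_j(H)|\le d-n+1+J+C\ln\Theta .
$$

On the other hand,

$$
c_j(H)=-c_j(q)+c_j(\bar\phi_n)+c_j(1-G_0\bar B/K)+c_j(1+\nu).
$$

The last two terms have moduli at most $\ln\frac1{1-\gamma}$ and $\ln2$. This proves (13). ∎

The sequence $c_j(\bar\phi_n)$ is deterministic. Moreover, (13) involves the excess degree $d-n$ rather than $d$. This is why the window in Theorem 1 does not grow with the data.

### C. Tangent Directions of a High-Order Model

Let $\mathcal S_d$ be the real vector space of polynomials $S$ over $\mathbb F$, of degree at most $2d$, that satisfy $x^{2d}\,\overline{S(1/\bar x)}=-S(x)$. Its real dimension is $d$ for $\mathbb F=\mathbb R$ and $2d+1$ for $\mathbb F=\mathbb C$.

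**Lemma 6.** *If the constraint is active, then $\Re\langle g,\omega q^{-2}S\rangle=0$ for all $S\in\mathcal S_d$. Moreover, for any integer $d<M'$, restriction to the nodes is injective on $\mathcal S_d$.*

*Proof.* Let $q_1$ be a polynomial over $\mathbb F$ of degree at most $d$, and put $q_1^\#=x^d\,\overline{q_1(1/\bar x)}$. For small real $\alpha$, the function

$$
K\omega\,\frac{q^\#+\alpha q_1^\#}{q+\alpha q_1}
$$

is admissible. Differentiating (8) at $\alpha=0$ proves the claim for $S=q_1^\#q-q^\#q_1\in\mathcal S_d$.

It remains to see that every $S\in\mathcal S_d$ arises in this way. The polynomials $q$ and $q^\#$ are coprime, and $\deg q^\#=d$. So $S=0$ forces $q_1$ to be a scalar multiple of $q$, and the scalar must be real. The range of $q_1\mapsto S$ therefore has real dimension $(d+1)\dim_{\mathbb R}\mathbb F-1=\dim\mathcal S_d$.

Finally, if $S\in\mathcal S_d$ vanishes at the nodes, it also vanishes at their reflections $1/\bar x_i$. It then has $2M'>2d$ zeros, so $S=0$. ∎

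These tangent directions depend on the data only through $d$ and the weight $\omega q^{-2}$. Such weights have small covering numbers because the nodes lie strictly inside the disk.

**Lemma 7.** *Fix a bounded sequence $c^0$, and let $D\ge1$ and $0<\xi\le1$. Let $\mathcal F(c^0,D)$ consist of the functions*

$$
F=\omega\exp\sum_{j\ge1}c_jx^j,\qquad\omega,c_j\in\mathbb F,\quad|\omega|=1,\quad|c_j-c_j^0|\le D .
$$

*There is a subset $\mathcal N$ with at most $\exp\big(C\ell\ln^2(eD\ell/\xi)\big)$ elements such that every $F\in\mathcal F(c^0,D)$ can be written as*

$$
F=F'(1+\chi),\qquad F'\in\mathcal N,\qquad\chi=\sum_{j\ge0}\chi_jx^j,\qquad\sum_{j\ge0}|\chi_j|a^{j/2}\le\xi .
$$

*Proof.* Choose $J=\lceil C\ell\ln(eD\ell/\xi)\rceil$ so that $2D\sum_{j>J}a^{j/2}\le\xi/4$. Divide the range of each of $\arg\omega,c_1,\dots,c_J$ into at most $(CD\ell/\xi)^2$ cells of diameter at most $\xi/(8\ell)$. Select one function from each nonempty product of cells.

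If $F$ and $F'$ belong to the same product, then by (1), $\log(F/F')$ has norm at most $\xi/2$ in the submultiplicative norm $\sum_j|\chi_j|a^{j/2}$. Hence $F/F'-1$ has norm at most $e^{\xi/2}-1\le\xi$. ∎

### D. Bounding the Order from Above

*Proof of Theorem 1.* On the event (9), Lemma 4 gives (6) and Lemma 5 gives the lower bound in (5). That bound is trivial when $d=M'$.

For the upper bound, we first construct deterministic subspaces. Let $C_1$ be a large constant. For each integer $m\ge1$ with $n+m<M'$, let $\mathcal N_m$ be the net of Lemma 7 for

$$
c_j^0=-2c_j(\bar\phi_n),\qquad D=(m\Theta)^{C_1},\qquad\xi=1/D .
$$

Then $\ln|\mathcal N_m|\le C\ell\ln^2(m\Theta)$.

For $F'\in\mathcal N_m$, Lemma 6 shows that $F'\mathcal S_{n+m}$, restricted to the nodes, has real dimension at least $(n+m)\dim_{\mathbb R}\mathbb F$. Its intersection with $\ker\Pi$ therefore contains a real subspace $E(m,F')$ of dimension $m$. For $m=M'-n$, choose instead a single $m$-dimensional real subspace of $\ker\Pi$.

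Apply parts 2 and 3 of Lemma 3, with $A_jf=\Pi^\perp(z^jf)$, to all these subspaces with $m\ge m_0:=C_2\Delta$. Writing $m=\alpha\,\ell\ln^2\Theta$ with $\alpha\ge C_2$, we have

$$
\ell\ln^2(m\Theta)\le m\,\frac{(4+\ln\alpha)^2}\alpha .
$$

Thus, for $C_2$ large enough, the total failure probability is at most

$$
\sum_{m\ge m_0}C\exp\big(C\ell\ln^2(m\Theta)-cm\big)\le\delta/4. \tag{14}
$$

None of these events depends on $\tau$. Assume that they all hold, together with (9). Suppose, for a contradiction, that

$$
m:=d-n>\max\{m_0,\ 4(b+3)^2\}.
$$

Then $\Theta_b\le m\Theta$. Each subspace chosen for this $m$ contains a unit vector $f$ with $\Re\langle v,f\rangle\ge\sqrt m/2$. Since $\Pi f=0$, Lemma 4 gives

$$
\Re\langle g,f\rangle\ge\frac{\sqrt m}2-\|p\|-\|\Pi^\perp u\|\ge\frac{\sqrt m}2-b-2>1. \tag{15}
$$

If $d=M'$, this contradicts $g=0$.

If $d<M'$, then (12) and (13) place $\omega q^{-2}$ in $\mathcal F(c^0,D)$ for $C_1$ large. Write $\omega q^{-2}=F'(1+\chi)$ as in Lemma 7, and take the vector $f\in E(m,F')$ of (15). Then $(1+\chi)f\in\omega q^{-2}\mathcal S_d$, so Lemma 6 gives

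$$
\Re\langle g,f\rangle=-\Re\langle g,\chi f\rangle .
$$

Now $g=\Pi^\perp v-p-(u-\Pi v)$. By Lemmas 3(3) and 4,

$$
|\langle g,z^jf\rangle|\le C\sqrt m\,(1+j)+b+\Theta_b^C\le(m\Theta)^{C_0}(1+j),
$$

where $C_0$ does not depend on $C_1$. Using (1),

$$
|\langle g,\chi f\rangle|\le(m\Theta)^{C_0}\sum_{j\ge0}|\chi_j|a^j(1+j)\le2\ell\,\xi\,(m\Theta)^{C_0}\le1
$$

provided $C_1\ge C_0+1$. This contradicts (15). Hence $d-n\le C(\Delta+b^2)$. ∎

## V. The Role of the Loewner Penalty

### A. Order and Accuracy for an Arbitrary Weight

The upper bound in (5) is uninformative once $b^2$ is of order $M$. For a fixed margin, this includes the weight used in the error analysis of [1]. The next result covers every weight. Recall that averaging has error of order $\epsilon\sqrt M$.

**Theorem 2.** *Suppose $w_0^\circ\ne0$ and $M\sin^2\delta_m\ge CL_\delta$. With probability at least $1-\delta$, the following holds for all $\tau\ge0$. If*

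$$
\|\hat w-w_0\|\le\frac{\sin\delta_m}{24}\min\big\{\epsilon\sqrt M,\ \|w_0^\circ\|\big\},
$$

*then the constraint is active. Whenever the constraint is active and $\hat d<n_*$,*

$$
\|\hat w-w_0\|\ge\frac{1-\gamma}{\sqrt\ell}\,\epsilon\,\rho^{\,n_*-\hat d-1}.
$$

*Proof.* By Lemma 3, with probability at least $1-\delta$ we have $\|v\|\ge\sqrt M/2$ and $|\langle v,w_0^\circ\rangle|\le C\sqrt{L_\delta}\,\|w_0^\circ\|$. Put $\vartheta=\sin\delta_m/\sqrt2$. The error hypothesis implies

$$
\|u\|\le\frac\vartheta{16}\min\{\sqrt M,\|w_0^\circ\|\}.
$$

Suppose that the constraint is inactive, so that $p=v-u$. The seminorm $\Omega$ vanishes on real constant vectors, so its subgradient satisfies $\Re\langle p,\hat w^\circ\rangle=\Omega(\hat w)$. By (7) and $\|p\|\le b$, this is at least $\vartheta\|p\|\|\hat w^\circ\|$. Substituting $\hat w^\circ=w_0^\circ+u^\circ$ gives

$$
\Re\langle p,w_0^\circ\rangle\ge\|p\|\big(\vartheta\|w_0^\circ\|-2\|u\|\big)\ge\frac\vartheta2\|p\|\,\|w_0^\circ\| .
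$$

The left side is at most $(C\sqrt{L_\delta}+\|u\|)\|w_0^\circ\|$, and $\|p\|\ge\sqrt M/2-\|u\|$. Therefore

$$
C\sqrt{L_\delta}\ge\vartheta\sqrt M/4-2\|u\|\ge\vartheta\sqrt M/8,
$$

which contradicts the hypothesis on $M$.

Now suppose that the constraint is active. By Rouché's theorem, $\hat G-G_0$ has $d$ zeros in the disk. Let $B_1$ be their Blaschke product. The minimum principle gives $|\hat G-G_0|\ge(1-\gamma)K|B_1|$ throughout the disk.

The subspace $B_1H^2$ has codimension $d$, and $|f(x_i)|\le\sqrt\ell\,\|f\|_{H^2}$. By the min–max principle, $s_{d+1}\le\sqrt\ell\,\|B_1\|$, where the norm is taken on the nodes. Hence $\|u\|\ge(1-\gamma)Ks_{d+1}/\sqrt\ell$. Finally, $Ks_{d+1}\ge\rho^{\,n-d-1}$ by Lemma 2(1). ∎

### B. The Penalty Can Increase the Order

The two sides of (5) depend very differently on $b$. For a fixed margin, the quadratic term in the upper bound cannot be improved.

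**Theorem 3.** *Let $G_0$ be a real constant, and suppose $(1-\gamma)^2MNK^2\ge C\sigma^2L_\delta$. With probability at least $1-\delta$, for every $\tau$ such that*

$$
C(n_*+\Delta)\le\frac{\tau^2}{\sigma^2MN}\le cM\sin^2\delta_m,
$$

*the constraint is active and*

$$
c\,\frac{\tau^2}{\sigma^2MN}\le\hat d\le\frac C{\sin^2\delta_m}\,\frac{\tau^2}{\sigma^2MN}.
$$

*Proof.* Theorem 1, applied with $\delta/2$, gives $d\le Cb^2<M$. This proves the upper bound and shows that the constraint is active.

We next show that $\hat w^\circ\ne0$. By Lemma 3(1), outside an event of probability $\delta/10$, the mean of $\Re v$ has modulus at most $C\sqrt{L_\delta/M}<(1-\gamma)K$. The best real constant fit $\beta$ then satisfies $|\beta|<K$. If $\hat w$ were a real constant vector, it would equal this fit. Its Pick matrix $(1-\beta^2/K^2)Q$ would be nonsingular, a contradiction.

Compare the objective at $\hat w$ with its value at the feasible constant vector $\hat w-\hat w^\circ$. Since $w_0$ is a real constant vector,

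$$
\tfrac12\|\hat w^\circ\|^2-\Re\langle v,\hat w^\circ\rangle+\Omega(\hat w)\le0 .
$$

By (7), it follows that $\Re\langle v,\hat w^\circ\rangle\ge t\|\hat w^\circ\|/\sqrt2$.

A model of low degree cannot be this strongly correlated with the noise. Let $\mathcal P_m$ denote the polynomials over $\mathbb F$ of degree at most $m$. For each integer $m\ge m_0:=\lceil C_2\Delta\rceil$, take the net of Lemma 7 with $c^0=0$, $D=m$, and $\xi=1/(2\ell)$. Apply Lemma 3(3), with $A_jf=z^jf$, to each space $F'\mathcal P_m$ restricted to the nodes. As in (14), the total failure probability is at most $\delta/4$.

Take $m=\max\{d,m_0\}$. We have $\hat w^\circ\in q^{-1}\mathcal P_m$, and $q^{-1}\in\mathcal F(0,m)$ by (12). Hence $\hat w^\circ=(1+\chi)f$ for some $f\in F'\mathcal P_m$. Since $|\chi|\le1/2$ on the nodes, $\|f\|\le2\|\hat w^\circ\|$. By (1),

$$
|\langle v,\hat w^\circ\rangle|\le C\sqrt m\,(1+2\ell\xi)\|f\|\le C\sqrt m\,\|\hat w^\circ\| .
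$$

Thus $t^2\le C\max\{d,m_0\}$. Since $t^2$ exceeds a sufficiently large multiple of $\Delta$, this forces $d\ge ct^2$. ∎

For a fixed margin and large $M$, the admissible range of $\tau$ is nonempty by Remark 2. Across that range, the model of a plant of order zero grows from logarithmic order to order proportional to $M$.

## VI. Conclusions

On a sufficiently dense grid, the stability constraint selects the order of the LNNM model. For a moderate penalty, that order is the number of eigenvalues of the kernel matrix above the noise level, up to a fluctuation independent of the data size. On uniform grids it diverges logarithmically as $M$ grows, even for a first-order plant. While the constraint remains active, the Loewner penalty reduces the order only at an exponential cost in accuracy, and it may increase the order instead.

These statements concern the exact McMillan degree. The identified model can still have accurate low-order approximations, so they do not conflict with the singular value decay reported in [1]. Our constants are not optimized, and the bounds are informative only when $M$ is large compared with the memory length $\ell$. The limiting distribution of $\hat d-n_*$ and the MIMO case remain open.

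## Appendix I: Technical Background

**Pick's theorem** ([12, Ch. I, Theorem 2.2 and Corollary 2.3]). *Let $x_i$ be finitely many distinct points of the unit disk. An analytic function bounded by $K$ with values $w_i$ at $x_i$ exists if and only if the matrix $\big[(1-w_i\bar w_k/K^2)/(1-x_i\bar x_k)\big]$ is positive semidefinite. If this matrix is also singular, the function is unique and equals $K$ times a Blaschke product whose degree is the rank.*

For conjugate-symmetric data, averaging an interpolant $f(x)$ with $\overline{f(\bar x)}$ gives one with real coefficients. In particular, a unique interpolant has real coefficients.

**Talagrand's inequality** ([13, Theorem 2.1.13]). *Let $X$ be a vector of independent complex random variables of modulus at most $\bar\eta$, and let $\varphi$ be real-valued, convex, and 1-Lipschitz. There are absolute constants $C,c>0$ such that, for all $\alpha>0$,*

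$$
\mathbb P\big(|\varphi(X)-\mathbb E\varphi(X)|\ge\alpha\bar\eta\big)\le Ce^{-c\alpha^2}.
$$

If the real and imaginary parts of the noise are independent $N(0,\sigma^2)$ variables, Gaussian concentration replaces this inequality. Lemma 3, and hence all our results, then hold with absolute constants.

## Appendix II: Supporting Results

*Proof of Lemma 1.* Since $\mathcal L(w)=\mathcal L(w^\circ)$, assume $w=w^\circ$. Then $\sum_rw_r$ is purely imaginary. Using $|\bar z_r-z_l|\le2$,

$$
\|\mathcal L(w)\|_*^2\ge\|\mathcal L(w)\|_F^2\ge\frac14\sum_{r,l}|\bar w_r-w_l|^2=\frac M2\|w\|^2-\frac12\Re\Big[\Big(\sum_rw_r\Big)^2\Big]\ge\frac M2\|w\|^2 .
$$

For the upper bound, write $\mathcal L(w)=\mathrm i(W^*A-AW)$, where $W=\operatorname{diag}(w_1,\dots,w_M)$ and

$$
A_{rl}=\frac{\mathrm i}{z_l-\bar z_r}=\int_0^\infty\overline{e^{\mathrm i\alpha z_r}}\,e^{\mathrm i\alpha z_l}\,d\alpha .
$$

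Thus $A\succeq0$ and $A_{rr}\le1/(2\sin\delta_m)$. It follows that

$$
\|\mathcal L(w)\|_*\le2\|AW\|_*\le2\|A^{1/2}\|_F\|A^{1/2}W\|_F\le\frac{\sqrt M}{\sin\delta_m}\|w\|.\qquad∎
$$

*Proof of Lemma 2.* Let $T$ restrict functions in $H^2$ to the nodes. Then

$$
T^*f=\frac M{M'}\sum_i\frac{f(x_i)}{1-\bar x_ix},\qquad TT^*=\frac M{M'}Q .
$$

The singular value decomposition of $T$ gives $e_k$, $\phi_k=T^*e_k/s_k$, and (2). For $\mathbb F=\mathbb R$, $T$ commutes with $f(x)\mapsto\overline{f(\bar x)}$, so the singular vectors can be chosen invariant under this map.

(1) Multiplication by $x^j$ is an isometry of $H^2$. It increases the codimension of a closed subspace by $j$ and multiplies the norm on the nodes by $a^j$. Apply the min–max principle.

(2) Taking $f=x^j\phi_k$ in (2) gives

$$
\int x^j|\phi_k|^2=\frac M{M'}\sum_i|e_k(x_i)|^2x_i^j\qquad(j\ge0).
$$

Hence $|\phi_k|^2$ is a convex combination of the Poisson kernels of the nodes. Each of these lies between $(1-a)/(1+a)$ and $(1+a)/(1-a)$.

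(3) The argument for (2) applies to every normalized singular function with nonzero singular value, and to any distinct nodes on $|x|=a$. So these singular values are simple: otherwise, some combination of singular functions would vanish at $x=1$.

Move the nodes continuously, without collisions, to the points $ae^{2\pi\mathrm ii/M'}$. By simplicity, $\phi_k$ varies continuously up to a phase. By (2), no zero crosses the unit circle. At the final configuration $Q$ is circulant, and

$$
\lambda_k=\frac{Ma^{2(k-1)}}{1-a^{2M'}},\qquad\phi_k\propto\frac{x^{k-1}}{1-(ax)^{M'}} . \tag{16}
$$

This function has $k-1$ zeros in the disk. ∎

*Proof of Lemma 3.* In our units, $v$ has entries $(\sigma\sqrt N)^{-1}\sum_lv_{rl}$, and is a $1/\sigma$-Lipschitz linear function of the raw noise. For every seminorm $\varphi\le\|\cdot\|$, Talagrand's inequality gives

$$
\mathbb P\big(|\varphi(v)-\mathbb E\varphi(v)|\ge\alpha\big)\le Ce^{-c\alpha^2}. \tag{17}
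$$

In particular, $\operatorname{Var}\varphi(v)\le C$. Assumption 2 also gives

$$
\|f\|^2\le\mathbb E(\Re\langle v,f\rangle)^2\le\mathbb E|\langle v,f\rangle|^2\le C\|f\|^2 .
$$

(1) Apply (17) to $\varphi(v)=|\langle v,f_j\rangle|$ with $\alpha=C\sqrt{L_\delta}\,(1+j)$, and sum over $j$.

(2) Let $\varphi(v)$ be the norm of the real orthogonal projection of $v$ onto $E$. Then $\mathbb E\varphi^2\ge m$, so $(\mathbb E\varphi)^2\ge m-C$. For large $m$, apply (17) with $\alpha=\sqrt m/4$. Bounded $m$ is covered by enlarging $C$.

(3) Let $\varphi(v)$ be the supremum of $|\langle v,A_jf\rangle|$ over the unit ball of $E$. Expanding $f$ in a real orthonormal basis and using Cauchy–Schwarz gives $\mathbb E\varphi^2\le Cm$. Apply (17) with $\alpha=\sqrt m\,(1+j)$, and sum over $j$. ∎
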